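\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\codim}{codim}
\def\A{\mathcal{A}}
\def\S{\mathcal{S}}
\def\V{\mathcal{V}}
\def\I{\mathcal{I}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\B{\mathfrak{B}}
\def\L{\mathfrak{L}}
\def\R{\mathbb{R}}

\title{An Elementary Correctness Proof for\\ Filtrated Algebraic Subspace Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Algebraic subspace clustering recovers a union of linear subspaces from the polynomials that vanish on a finite sample of it. Tsakiris and Vidal proved that their Filtrated Algebraic Subspace Clustering algorithm does this for any transversal arrangement, given a sample in general position and an upper bound on the number of subspaces. Their proof analyzes a chain of intermediate arrangements and relies on a theorem of Conca and Herzog about products of linear ideals. We give a short, self-contained proof that needs neither. It rests on a dichotomy: at a nonzero data point, the gradients of the vanishing polynomials are either all zero or fill the orthogonal complement of the subspace through that point. The proof uses transversality only for pairs of subspaces, so it also covers more arrangements than the original theorem.
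\end{abstract}

\noindent\textbf{Key words.} Subspace Clustering, Subspace Arrangements, Transversality, Vanishing Polynomials

\smallskip
\noindent\textbf{AMS subject classifications.} 13P25, 14N20, 68T10

\section{Introduction}

In subspace clustering one observes finitely many points from an unknown union of linear subspaces, and must determine how many subspaces there are and what they are. The problem arises, for instance, in motion segmentation and in the clustering of face images \cite{VMS}. This paper concerns its exact solution for noiseless data.

\subsection{Existing work}

Vidal, Ma and Sastry \cite[Theorems 2 and 3]{VMS} showed that a union of $n$ subspaces is cut out by products of $n$ linear forms. They also showed that at a point lying on exactly one subspace, the gradients of the vanishing polynomials of degree $n$ span the orthogonal complement of that subspace. The resulting theory is surveyed in \cite{MYDF}. Tsakiris and Vidal then introduced \emph{Filtrated Algebraic Subspace Clustering} (FASC), which finds normal vectors one at a time and needs only an upper bound on $n$. Its correctness is the main theorem of their paper \cite[Theorem 28]{TV}, and we know of no other proof of that theorem. The variant in \cite{TVspectral} assumes that $n$ is known and that no data point lies on two subspaces. More recently, Hong, Huang and Tsakiris \cite{HHT} addressed the separate question of how large a degree is needed, by bounding the regularity of generic arrangements of subspaces of equal dimension.

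\subsection{Motivation}

The proof in \cite{TV} has two laborious parts. The first shows that the point at which FASC evaluates gradients lies on only one subspace \cite[Lemma 17]{TV}. It invokes a theorem of Conca and Herzog \cite[Proposition 3.4]{CH}, reproved by Derksen \cite{Derksen}: for a transversal arrangement of $n$ subspaces, the intersection and the product of their vanishing ideals agree in degrees at least $n$. Both proofs of that theorem come from the theory of Castelnuovo--Mumford regularity. The second part shows that the search for normal vectors can continue as long as necessary and stops at the right moment. It does so by studying the successive linear sections of the arrangement and their prime ideals \cite[Lemmas 18--20, 22, 24 and 25]{TV}. Our aim is to dispense with both pieces of machinery.

\subsection{Paper contributions}

We prove \cite[Theorem 28]{TV}, for the same algorithm and the same degree bound, without appealing to any of the results above (Theorem~\ref{thm:main}). The simplification comes from two observations.
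\begin{enumerate}
\item Two transversal subspaces with a common nonzero point span the ambient space. The gradient of a vanishing polynomial at that point is orthogonal to both, so it is zero. This replaces the Conca--Herzog theorem.
\item A polynomial whose gradient is a new normal direction cannot lie in the ideal of the normals already found. A single polynomial therefore shows both that the algorithm does not stop early and that it can take another step. This replaces the study of linear sections.
\end{enumerate}

The other ingredients are known, and we include their short proofs. Lemma~\ref{lem:removal} merges the multiplication arguments of \cite[Proposition 13 and Lemma 15]{TV}. The product of linear forms in Lemma~\ref{lem:gradients} is the device of \cite{VMS} and \cite[Lemma 22]{TV}. The use of a partial derivative to find a starting point is from \cite[Lemma 17]{TV}. That gradients often vanish where subspaces meet was already remarked in \cite[section 3.5]{VMS}.

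\subsection{Notation}

A \emph{form} is a homogeneous real polynomial in $x=(x_1,\dots,x_D)^\top$. For $\Y\subset\R^D$, let $\I_{\Y,k}$ be the space of forms of degree $k$ vanishing on $\Y$, and let $\I_{\Y,\le k}$ be the set of such forms of degree at most $k$. For a set $\I$ of forms and a point $y$, put $\nabla\I|_y=\{\nabla q|_y:q\in\I\}$. For a set $\B$ of vectors, $\B^\perp$ is the orthogonal complement of its span, and $\langle\B\rangle$ is the ideal generated by the linear forms $b^\top x$ with $b\in\B$. The standard basis of $\R^D$ is $e_1,\dots,e_D$.

\subsection{Paper organization}

Section~\ref{sec:review} states the hypotheses and the algorithm, and section~\ref{sec:overview} illustrates the argument. The proof is in section~\ref{sec:theory}. Section~\ref{sec:examples} examines the hypotheses through three examples.

\section{Review of Filtrated Algebraic Subspace Clustering (FASC)}\label{sec:review}

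Throughout, $\A=\S_1\cup\dots\cup\S_n$ is a union of linear subspaces of $\R^D$, none contained in another; these are its irreducible components. As usual in this problem \cite{VMS}, $0<\dim\S_i<D$, which excludes only $\A=\{0\}$ and $\A=\R^D$. The two hypotheses of \cite{TV} are as follows.

\begin{definition}[Transversality]
The arrangement $\A$ is \emph{transversal} if
\[
\codim\bigcap_{i\in J}\S_i=\min\Big\{D,\ \sum_{i\in J}\codim\S_i\Big\}
\qquad\text{for every nonempty } J\subset\{1,\dots,n\}.
\]
\end{definition}

\begin{definition}[General position]
A finite set $\X\subset\A$ is \emph{in general position with respect to degree $m$} if $m\ge n$ and the common zero set of $\I_{\X,m}$ is $\A$.
\end{definition}

Algorithm~\ref{alg:fasc} is \cite[Algorithm 3]{TV} with its subroutine \cite[Algorithm 2]{TV} written in place. We call one iteration of the outer loop a \emph{pass}. During a pass the spaces $\B^\perp$ decrease, and they form the filtration that gives the method its name. The \emph{reference point} $y$ is taken to be nonzero, as in \cite[Lemma 17]{TV}. The original listing leaves this convention implicit, and Example~\ref{ex:origin} shows that it is needed.

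\begin{algorithm}[ht]
\caption{FASC of Tsakiris and Vidal, with input $(\X,m)$}\label{alg:fasc}
\begin{algorithmic}[1]
\State $\Y\gets\X$; \ $\mu\gets m$; \ $\L\gets$ the empty list
\While{$\Y\ne\emptyset$}
  \State choose a nonzero form $p$ of least degree vanishing on $\Y$ \label{line:p}
  \State choose a nonzero $y\in\Y$ with $\nabla p|_y\ne0$ \label{line:y}
  \State $\B\gets\{\nabla p|_y\}$ \label{line:init}
  \While{$\I_{\Y,\mu}\not\subset\langle\B\rangle$} \label{line:test}
    \State choose $q\in\I_{\Y,\le\mu}\setminus\langle\B\rangle$ with $\nabla q|_y\notin\Span(\B)$ \label{line:q}
    \State add to $\B$ the orthogonal projection of $\nabla q|_y$ onto $\B^\perp$ \label{line:add}
  \EndWhile
  \State append $\B$ to $\L$; \ $\Y\gets\Y\setminus\B^\perp$; \ $\mu\gets\mu-1$ \label{line:remove}
\EndWhile
\State \Return $\L$, its length, and the numbers $D-|\B|$ for $\B\in\L$
\end{algorithmic}
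\end{algorithm}

\section{The Elementary Proof -- Overview}\label{sec:overview}

Neither the data $\Y$ nor the reference point $y$ changes while a filtration is being built. We can therefore determine, once per pass, which gradients are available to the algorithm. They turn out to be exactly the vectors of $\S^\perp$, where $\S$ is the subspace through $y$. The inner loop is then the Gram--Schmidt process in $\S^\perp$.

\begin{example}
In $\R^3$ take the plane $\S_1=\{x_3=0\}$ and the lines $\S_2=\Span(e_3)$ and $\S_3=\Span(e_2+e_3)$, with $m=3$. The choices $p=x_1x_3$ and $y=e_3$ give $\B=\{e_1\}$. The form $h=x_3(x_3-x_2)$ vanishes on $\S_1\cup\S_3$ and equals $1$ at $y$. Hence for any $b\perp\S_2$ the cubic $(b^\top x)h$ vanishes on $\A$ and has gradient $b$ at $y$. For $b=e_2$ this cubic lies outside $\langle\B\rangle$, so the loop continues, and the same cubic supplies the missing normal.
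\end{example}

\section{The Elementary Proof -- Theory}\label{sec:theory}

Besides $m\ge n$, we use only the following consequences of the hypotheses.
\begin{itemize}
\item[(G)] Every form of degree $m$ that vanishes on $\X$ vanishes on $\A$.
\item[(T)] If $i\ne j$ and $\S_i\cap\S_j\ne\{0\}$, then $\S_i+\S_j=\R^D$.
\end{itemize}
Property (G) is immediate from general position. In (T) the codimension of $\S_i\cap\S_j$ is less than $D$, so by transversality it equals $\codim\S_i+\codim\S_j$. The dimension formula then gives $\codim(\S_i+\S_j)=0$.

We also need two standard facts about a polynomial $f$.
\begin{itemize}
\item[(F1)] If $f$ vanishes on a subspace $\V$ and $y\in\V$, then $\nabla f|_y\perp\V$.
\item[(F2)] $f\in\langle\B\rangle$ if and only if $f$ vanishes on $\B^\perp$.
\end{itemize}
For (F1), differentiate $f(y+tv)=0$ at $t=0$, where $v\in\V$. For (F2), take orthonormal coordinates with $\Span(\B)=\Span(e_1,\dots,e_s)$. Both conditions then say that every monomial of $f$ involves one of $x_1,\dots,x_s$.

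\subsection{Removing subspaces from the data}

Fix $r$ with $0\le r<n$, and in the next two lemmas let
\begin{equation}\label{eq:state}
\Y=\X\setminus(\S_1\cup\dots\cup\S_r),\qquad \mu=m-r\ \ge\ n-r.
\end{equation}
This will be the state of the algorithm after $r$ passes. The first lemma says that each removed subspace costs at most one degree in (G).

\begin{lemma}\label{lem:removal}
A form $q$ of degree at most $\mu$ that vanishes on $\Y\setminus\{0\}$ vanishes on $\S_i$ for every $i>r$. In particular, $\Y$ contains a nonzero point.
\end{lemma}

\begin{proof}
Fix $i>r$ and put $\S_0=\{0\}$. For $0\le j\le r$ we have $\S_i\not\subset\S_j$, so some linear form $\ell_j$ vanishes on $\S_j$ but not identically on $\S_i$. The form
\[
\ell_0^{\,\mu-\deg q}\,\ell_1\cdots\ell_r\,q
\]
has degree $m\ge1$ and vanishes on $\X$, hence on $\S_i$ by (G). A product of nonzero polynomials on the vector space $\S_i$ is nonzero, so $q$ vanishes on $\S_i$. If $\Y\setminus\{0\}$ were empty, this would apply to $q=1$, which is absurd.
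\end{proof}

\subsection{Finding all gradients at a reference point}

The second lemma is the dichotomy: if one nonzero gradient occurs, then every normal vector occurs.

\begin{lemma}\label{lem:gradients}
Let $y\in\Y\cap\S_i$ be nonzero, and suppose that $\nabla p|_y\ne0$ for some $p\in\I_{\Y,\le\mu}$. Then $y$ lies on no other $\S_j$, and
\[
\nabla\I_{\Y,\mu}|_y=\nabla\I_{\Y,\le\mu}|_y=\S_i^\perp .
\]
\end{lemma}

\begin{proof}
Any $\S_j$ containing $y$ has $j>r$, so $\nabla\I_{\Y,\le\mu}|_y\subset\S_j^\perp$ by Lemma~\ref{lem:removal} and (F1). This applies to $j=i$. If $y$ also lay on $\S_j$ with $j\ne i$, then by (T) the nonzero vector $\nabla p|_y$ would be orthogonal to $\S_i+\S_j=\R^D$, which is impossible.

It remains to show that $\S_i^\perp\subset\nabla\I_{\Y,\mu}|_y$. For each $j>r$ other than $i$ we have $y\notin\S_j$, so some linear form vanishes on $\S_j$ and equals $1$ at $y$. Multiply these $n-r-1\le\mu-1$ forms together, and raise the degree to $\mu-1$ with a power of $y^\top x/y^\top y$. The resulting form $h$ vanishes on $\Y\setminus\S_i$, and $h(y)=1$. For any $b\in\S_i^\perp$, the form $(b^\top x)h$ therefore belongs to $\I_{\Y,\mu}$, and its gradient at $y$ is
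\[
h(y)\,b+(b^\top y)\,\nabla h|_y=b. \qedhere
\]
\end{proof}

\subsection{The correctness of FASC}

The two lemmas let us follow the algorithm line by line.

\begin{theorem}[Correctness of Algorithm~\ref{alg:fasc}]\label{thm:main}
Let $\A=\S_1\cup\dots\cup\S_n$ be transversal, or more generally satisfy \textup{(T)}, and let $\X$ be in general position in $\A$ with respect to degree $m\ge n$. Then every choice requested by Algorithm~\ref{alg:fasc} can be made. However the choices are made, the algorithm terminates with $\L=(\B_1,\dots,\B_n)$, where, after relabeling the subspaces, $\B_i$ is an orthogonal basis of $\S_i^\perp$. In particular, it returns the number of subspaces and their dimensions.
\end{theorem}

\begin{proof}
Suppose that $r<n$ passes have produced orthogonal bases of $\S_1^\perp,\dots,\S_r^\perp$, so that \eqref{eq:state} holds; this is the case at the start, with $r=0$. By Lemma~\ref{lem:removal}, $\Y$ contains a nonzero point, so another pass begins.

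\emph{A reference point exists.} A product of nonzero linear forms, one vanishing on each of $\S_{r+1},\dots,\S_n$, vanishes on $\Y$. Hence the form $p$ of line~\ref{line:p} exists, and $1\le\deg p\le n-r\le\mu$. Some partial derivative $g$ of $p$ is a nonzero form, and by minimality $g$ is nonzero at a point of $\Y$. If $\deg g>0$, that point is not the origin; if $g$ is constant, any nonzero point of $\Y$ will do. So line~\ref{line:y} can be executed. Whichever $y$ is chosen, Lemma~\ref{lem:gradients} applies. Relabel the remaining subspaces so that the one through $y$ is $\S=\S_{r+1}$.

\emph{The inner loop builds a basis of $\S^\perp$.} After line~\ref{line:init}, $\B$ is an orthogonal set of nonzero vectors in $\S^\perp$. Suppose that $\B$ is any such set and does not span $\S^\perp$. By Lemma~\ref{lem:gradients}, some $q\in\I_{\Y,\mu}$ has $\nabla q|_y\notin\Span(\B)$. Since $y\in\S\subset\B^\perp$, (F1) shows that $q$ does not vanish on $\B^\perp$, and so $q\notin\langle\B\rangle$. Thus the condition in line~\ref{line:test} holds, and $q$ is a valid choice in line~\ref{line:q}. By Lemma~\ref{lem:gradients} again, every valid choice has its gradient in $\S^\perp\setminus\Span(\B)$. Line~\ref{line:add} is therefore a Gram--Schmidt step, which adds a nonzero vector of $\S^\perp$ orthogonal to $\B$.

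\emph{The loops stop.} After $\codim\S-1$ such steps, $\B$ is an orthogonal basis of $\S^\perp$. Every form in $\I_{\Y,\mu}$ vanishes on $\S=\B^\perp$ by Lemma~\ref{lem:removal}, so it lies in $\langle\B\rangle$ by (F2), and the inner loop ends. Line~\ref{line:remove} then records $\B$ and establishes \eqref{eq:state} with $r+1$ in place of $r$. By induction the algorithm completes $n$ passes, after which $\Y=\X\setminus\A=\emptyset$ and it terminates.
\end{proof}

\section{Examples}\label{sec:examples}

Condition (T) holds for every arrangement of distinct hyperplanes, transversal or not. It also holds for arrangements on which the conclusion of the Conca--Herzog theorem is false.

\begin{example}[Beyond transversality]
In $\R^5$ let
\[
\S_1=\{x_1=x_2=0\},\qquad \S_2=\{x_3=x_4=0\},\qquad \S_3=\{x_1=x_3,\ x_2=x_4\}.
\]
Any two of these span $\R^5$, so Theorem~\ref{thm:main} applies. All three contain $e_5$ although their codimensions sum to $6$, so the arrangement is not transversal. The cubic $x_5(x_1x_4-x_2x_3)$ vanishes on it. This cubic is not in the product of the three vanishing ideals, because no cubic in that product involves $x_5$.
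\end{example}

On the other hand, neither (T) nor the convention $y\ne0$ can simply be deleted.

\begin{example}[The role of (T)]
In $\R^4$ let $\S_1=\Span(e_1,e_2)$, $\S_2=\Span(e_1,e_3)$, $m=2$ and $\X=\{e_1,e_2,e_3,e_1+e_2,e_1+e_3\}$. Each plane contains three pairwise independent points of $\X$, so every form in $\I_{\X,\le2}$ vanishes on both planes. Since $x_4^2$ and $x_2x_3$ lie in $\I_{\X,2}$ and cut out $\A$, the set $\X$ is in general position. Choose $p=x_4$ and $y=e_1$, so that $\B=\{e_4\}$. The inner loop is entered because $x_2x_3\notin\langle\B\rangle$. But by (F1) all available gradients at $y$ lie in $\Span(e_4)$, so line~\ref{line:q} cannot be executed.
\end{example}

\begin{example}[The role of the origin]\label{ex:origin}
In $\R^3$ the lines $\Span(e_1)$ and $\Span(e_2)$ are transversal, and $\X=\{0,e_1,e_2\}$ is in general position with respect to degree $2$. The form $p=x_3$ has gradient $e_3$ at the origin. If $y=0$ were allowed, the inner loop would be entered because of $x_1x_2$. All available gradients at the origin lie in $\Span(e_3)$, so again line~\ref{line:q} could not be executed.
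\end{example}

\section{Conclusions and Future Research}

The correctness of FASC follows from two lemmas, each proved by multiplying by linear forms. Transversality enters once, and only for a pair of subspaces, to show that a point with a nonzero gradient lies on a single subspace. Both lemmas spend one degree per subspace, which is why the proof needs $m\ge n$. In view of the much smaller regularity bounds of \cite{HHT}, it would be interesting to find an equally elementary analysis of a filtration method that works in lower degree for generic arrangements.

\end{document}
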